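\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kmin}{\underset{i\in[n_2]}{k_2^{\mathrm{th}}\min}}

\begin{document}
\title{Sharp Latency Bounds for Hierarchical Coding\\ with Exponential Delays and Large Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical coding protects a distributed computation against stragglers with an $(n_1,k_1)$ MDS code inside each group of workers and an $(n_2,k_2)$ MDS code across the groups. Park, Lee, Sohn, Suh and Moon bounded its expected computation time under independent exponential delays. In the same model, we give closed-form lower and upper bounds and find their accuracy as $k_1\to\infty$, with the delay rates fixed and the inner code rate fixed and below one. For a fixed outer code, our upper bound exceeds the true value by $\Theta(k_1^{-(k_2+1)/2})$, and we identify the constant. The earlier bounds stay a constant apart whenever $n_2\ge2$. For outer rates bounded away from zero and one, the excess is $\exp(-\Theta(k_2\log(1+k_1/k_2)))$. In the same limit, a second formula has error $O(1/k_1)$ uniformly over all outer codes. We also extend the bounds to heterogeneous groups and to deeper hierarchies, under an explicit condition on the link rates.
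\end{abstract}

\section{Introduction}
A computation that is spread over many machines is often held up by a few slow ones. Coded computation \cite{Lee18} removes the need to wait for them: a linear task is encoded with an $(n,k)$ maximum distance separable (MDS) code, and the first $k$ results determine the answer.

In a data center the machines sit in racks, and traffic between racks is slower than traffic within one. Park, Lee, Sohn, Suh and Moon \cite{Park18} designed a two-level code for this architecture. A group finishes when $k_1$ of its $n_1$ workers have finished, and the master finishes when $k_2$ of the $n_2$ groups have reported. With exponential delays of rate $\mu_1$ at the workers and $\mu_2$ on the group-master links, they proved two theorems on the total computation time $T$. The first is a lower bound $\E[T]\ge\cL$, where $\cL$ is an expected hitting time of a Markov chain. The second states that, for $n_1=(1+\delta_1)k_1$ and $k_1\to\infty$,\footnote{The parentheses in the statement of \cite[Theorem 2]{Park18} are misplaced. We quote the expression that its proof establishes.}
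\begin{equation}\label{eq:V}
\E[T]\le\cV+o(1),\qquad
\cV:=\frac1{\mu_1}\log\frac{n_1}{n_1-k_1}+\frac{H_{n_2}-H_{n_2-k_2}}{\mu_2}.
\end{equation}
These bounds do not meet, as we show in Lemma \ref{lem:old}. They also leave open how large the $o(1)$ term is and how it depends on the number of groups.

\subsection{Contribution}
We keep the delay model of \cite{Park18}. Our starting point is that the random finishing time of a group can be replaced, at very little cost, by one deterministic number. For $\mu_2<(n_1-k_1+1)\mu_1$, this gives the upper bound
\begin{equation}\label{eq:U}
\E[T]\le\cU:=\frac1{\mu_2}\sum_{j=n_1-k_1+1}^{n_1}\log\frac{j\mu_1}{j\mu_1-\mu_2}+\frac{H_{n_2}-H_{n_2-k_2}}{\mu_2},
\end{equation}
together with a lower bound equal to $\cU$ minus an explicit remainder (Theorems \ref{thm:lower} and \ref{thm:upper}). Both are non-asymptotic.

We then work in the \emph{large-group regime} of \eqref{eq:V}: the numbers $\mu_1$, $\mu_2$ and $\delta_1>0$ are fixed, $n_1=(1+\delta_1)k_1$, and $k_1\to\infty$. The condition on $\mu_2$ then holds for all large $k_1$, and we prove the following.
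\begin{itemize}
\item For a fixed outer code, $\cU-\E[T]$ is asymptotic to an explicit multiple of $k_1^{-(k_2+1)/2}$. For outer rates bounded away from zero and one, it is $\exp(-\Theta(k_2\log(1+k_1/k_2)))$ (Theorem \ref{thm:gap}).
\item One formula gives $\E[T]$ to within $O(1/k_1)$, uniformly over all $1\le k_2\le n_2$ (Theorem \ref{thm:uniform}). It shows that \eqref{eq:V} is asymptotically an equality if and only if $\log(n_2/k_2)=o(k_1)$ (Corollary \ref{cor:phase}).
\end{itemize}
Finally, \cite{Park18} defines the code for unequal groups but analyzes its latency only for equal ones. Under the analogous condition on each link rate, we bound the latency for unequal groups, and for trees of any depth (Theorems \ref{thm:het} and \ref{thm:deep}).

\subsection{Related Work}
Han, Sohn and Moon \cite{Han19} study a single-level system with a computation delay followed by a link delay. They bound its latency by pairing an order statistic of one delay with an order statistic of the other. Carried over to the present model, their argument already gives $\E[T]\to\cV$ for a fixed outer code, but for $n_2\ge2$ it leaves a gap of order $k_1^{-1/2}$. Kim, Sohn and Moon \cite{Kim19} find the limiting latency of heterogeneous groups with no outer code and no separate link delay. Arslan \cite{Arslan19} uses Gaussian approximations of nested order statistics for a different architecture.

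General results on order statistics also apply. If $F$ is the distribution function of the time at which one group reports, then $\E[T]$ is an integral of a polynomial in $F$ and can be evaluated numerically. Since $F$ has a log-concave density, the method of van Zwet \cite{vanZwet64} (see \cite{Arab24} for recent developments) gives
\[
F^{-1}\big(e^{-(H_{n_2}-H_{k_2-1})}\big)\le\E[T]\le F^{-1}\big(1-e^{-(H_{n_2}-H_{n_2-k_2})}\big).
\]
The implicit upper bound here, combined with a Chernoff bound, is another route to \eqref{eq:U} for equal groups. The two sides, however, stay a constant apart for a fixed outer code. What we add to \eqref{eq:U} is thus the matching lower bound, the size of the error, the uniform formula and the extensions.

Two ideas that we use are classical. The way in which a light-tailed summand shifts an exponential tail is Breiman's lemma \cite{Breiman65} on a logarithmic scale. The signed square root of the relative entropy is the variable used for beta and binomial distributions by Temme \cite{Temme75} and by Zubkov and Serov \cite{Zubkov13}.

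\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $H_n=\sum_{l=1}^n1/l$, with $H_0=0$. Logarithms are natural. A standard normal variable is denoted by $Z$, its density by $\phi$ and its distribution function by $\Phi$. We put
\[
\psi(z):=\E[(z-Z)_+]=z\Phi(z)+\phi(z),
\]
which is an increasing bijection from $\mathbb{R}$ onto $(0,\infty)$ with $\psi'=\Phi$. The letters $c,C$ denote positive constants that may change from line to line. These, and the constants in $O(\cdot)$, depend only on the parameters that are declared fixed.

\section{Hierarchical Coded Computation}
\subsection{Coding Scheme}
We recall the scheme of \cite{Park18} for computing $\mathbf{A}\mathbf{x}$. The rows of $\mathbf{A}$ are cut into $k_2$ blocks, which an $(n_2,k_2)$ MDS code turns into $\widetilde{\mathbf{A}}_1,\dots,\widetilde{\mathbf{A}}_{n_2}$. Block $\widetilde{\mathbf{A}}_i$ is cut into $k_1$ pieces, and an $(n_1,k_1)$ MDS code produces one coded piece for each worker of group $i$. Every worker multiplies its piece by $\mathbf{x}$. From the first $k_1$ results in its group, submaster $i$ decodes $\widetilde{\mathbf{A}}_i\mathbf{x}$ and sends it on. From the first $k_2$ such messages, the master decodes $\mathbf{A}\mathbf{x}$.

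\subsection{Delay Model}
Worker $j$ of group $i$ takes an exponential time $T_{i,j}$ of rate $\mu_1$. The message of group $i$ takes an exponential time $T_i^{(c)}$ of rate $\mu_2$. All these times are independent, and decoding time is not counted. Thus
\begin{equation}\label{eq:T}
T=\kmin\big(S_i+T_i^{(c)}\big),
\end{equation}
where $S_i$ is the $k_1^{\mathrm{th}}$ smallest of $T_{i,1},\dots,T_{i,n_1}$. We write $S$ for a copy of $S_i$ and $F$ for the distribution function of $S_i+T_i^{(c)}$.

\section{Latency Analysis}
We first collect some facts on exponential order statistics. By R\'enyi's representation \cite{David03}, $S$ is a sum of independent exponential variables with rates $j\mu_1$, $n_1-k_1<j\le n_1$. Let $\lambda:=(n_1-k_1+1)\mu_1$ be the smallest of these rates. With sums over the same range of $j$, put
\[
\bar s:=\E[S]=\sum_j\frac1{j\mu_1},\qquad
\sigma^2:=\operatorname{Var}S=\sum_j\frac1{(j\mu_1)^2},\qquad
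K(a):=\log\E[e^{aS}]=\sum_j\log\frac{j\mu_1}{j\mu_1-a}\quad(a<\lambda).
\]
Bounding each logarithm gives
\begin{equation}\label{eq:K}
K(-a)\le-a\bar s+\frac{a^2\sigma^2}2\quad(a\ge0),\qquad
K(a)\le a\bar s+\frac{a^2\sigma^2}{2(1-a/\lambda)}\quad(0\le a<\lambda).
\end{equation}
Let $Y$ be the $k_2^{\mathrm{th}}$ smallest of $n_2$ independent exponential variables of rate one. It is a sum of independent exponential variables with rates $n_2-k_2+1,\dots,n_2$, and its mean is $h:=H_{n_2}-H_{n_2-k_2}$. Define
\[
\theta(t):=\frac1{\mu_2}\log\E\big[e^{\mu_2\min\{S,t\}}\big],\qquad\text{and, if }\mu_2<\lambda,\qquad
\tau:=\theta(\infty)=\frac{K(\mu_2)}{\mu_2}.
\]
In this notation $\cU=\tau+h/\mu_2$. The next lemma separates the two levels exactly.

\begin{lemma}\label{lem:split}
For all parameters, $1-F(t)=e^{-\mu_2(t-\theta(t))}$, and $Y$ can be defined on the same probability space as $T$ so that
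\begin{equation}\label{eq:split}
T=\theta(T)+Y/\mu_2.
\end{equation}
Moreover, $\theta(\bar s)\ge\bar s-\sigma/2$ and
\begin{equation}\label{eq:der}
\Pr[S>t]\le\theta'(t)=\frac{\Pr[S>t]}{1-F(t)}\le1.
\end{equation}
If $\mu_2<\lambda$, then
\begin{equation}\label{eq:Delta}
\Delta:=\cU-\E[T]=\E[\tau-\theta(T)]=\int_{-\infty}^\infty\theta'(t)\Pr[T\le t]\,dt.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Conditioning on $S$ gives $1-F(t)=\E[e^{-\mu_2(t-S)_+}]$, and $(t-S)_+=t-\min\{S,t\}$. This is the first claim. Since $F$ is continuous, the nondecreasing map $t\mapsto-\log(1-F(t))$ sends the variables $S_i+T_i^{(c)}$ to independent exponential variables of rate one. It commutes with order statistics, which gives \eqref{eq:split}. By Jensen's inequality,
\[
\theta(\bar s)\ge\E[\min\{S,\bar s\}]=\bar s-\tfrac12\E|S-\bar s|\ge\bar s-\sigma/2.
\]
Differentiation gives $\theta'(t)=e^{\mu_2(t-\theta(t))}\Pr[S>t]$, and \eqref{eq:der} follows from $\Pr[S>t]\le1-F(t)\le1$. For \eqref{eq:Delta}, take expectations in \eqref{eq:split} and use $\tau-\theta(T)=\int_T^\infty\theta'(t)\,dt$.
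\end{IEEEproof}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
For all parameters, the $(n_1,k_1)\times(n_2,k_2)$ coded computation satisfies
\begin{equation}\label{eq:crude}
\E[T]\ge\bar s+\frac h{\mu_2}-\sigma\Big(\frac12+\sqrt{2\log(2n_2/k_2)}\Big).
\end{equation}
If $\mu_2<\lambda$, then $\E[T]\ge\cU-R_1-R_2(b)$ for every $b\in(0,\lambda-\mu_2)$, where
\[
R_1:=\frac\sigma{k_2}\binom{n_2}{k_2}\Big(\frac{\mu_2\sigma}{\sqrt e}\Big)^{k_2},\qquad
R_2(b):=\frac{e^{K(\mu_2+b)-(\mu_2+b)(\bar s-\sigma/2)}}{eb}\prod_{l=n_2-k_2+1}^{n_2}\frac{l\mu_2}{l\mu_2+b}.
\]
\end{theorem}
\begin{IEEEproof}
Let $T':=\max\{T,\bar s\}$. By Lemma \ref{lem:split},
\begin{equation}\label{eq:cut}
\theta(T)\ge\theta(T')-(\bar s-T)_+,\qquad
\theta(T')\ge\bar s-\sigma/2,\qquad
T'-\theta(T')\ge Y/\mu_2.
\end{equation}
At least $k_2$ of the $S_i$ are at most $T$, so $k_2e^{a(\bar s-T)}\le\sum_ie^{a(\bar s-S_i)}$ for $a>0$. By Jensen's inequality and \eqref{eq:K},
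\[
\E[(\bar s-T)_+]\le\frac1a\log\Big(1+\frac{n_2}{k_2}e^{a^2\sigma^2/2}\Big)\le\frac{\log(2n_2/k_2)}a+\frac{a\sigma^2}2.
\]
Optimizing over $a$ and using \eqref{eq:split} and \eqref{eq:cut} proves \eqref{eq:crude}.

For the second bound we use twice the inequality $x_+\le e^{ax}/(ea)$, valid for $a>0$. Taking $a=1/\sigma$ and applying \eqref{eq:K},
\begin{equation}\label{eq:left}
F(t)\le\mu_2\E[(t-S)_+]\le\frac{\mu_2\sigma}{\sqrt e}\,e^{(t-\bar s)/\sigma}.
\end{equation}
A union bound gives $\Pr[T\le t]\le\binom{n_2}{k_2}F(t)^{k_2}$. Integrating over $t\le\bar s$, we get $\E[(\bar s-T)_+]\le R_1$. Taking $a=b$,
\begin{equation}\label{eq:right}
e^{\mu_2\tau}-e^{\mu_2\theta(t)}=\E\big[(e^{\mu_2S}-e^{\mu_2t})_+\big]\le\mu_2\E\big[e^{\mu_2S}(S-t)_+\big]\le\frac{\mu_2}{eb}\,e^{K(\mu_2+b)-bt}.
\end{equation}
Divide by $\mu_2e^{\mu_2\theta(t)}$ and use $x\le e^x-1$ to obtain
\[
\tau-\theta(t)\le\frac1{eb}\exp\big\{K(\mu_2+b)-(\mu_2+b)\theta(t)-b(t-\theta(t))\big\}.
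\]
Now set $t=T'$ and apply the last two inequalities in \eqref{eq:cut}. The product in $R_2(b)$ equals $\E[e^{-bY/\mu_2}]$, so $\E[\tau-\theta(T')]\le R_2(b)$. The first inequality in \eqref{eq:cut} and \eqref{eq:Delta} then give $\Delta\le R_1+R_2(b)$.
\end{IEEEproof}

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
For all parameters, $\E[T]\le(K(a)+h)/a$ whenever $0<a\le\mu_2$ and $a<\lambda$. In particular, $\E[T]\le\cU$ if $\mu_2<\lambda$. If $n_1>k_1$ and $\mu_2\le\mu_1$, then $\E[T]\le\cU\le\cV$.
\end{theorem}
\begin{IEEEproof}
For $a=\mu_2<\lambda$ the claim is $\Delta\ge0$, which follows from \eqref{eq:Delta}. For smaller $a$, multiply every link delay by $\mu_2/a$. This makes the link rate $a$ and cannot decrease $T$. If $n_1>k_1$, then $\lambda>\mu_1$, and the sum defining $K(\mu_1)$ telescopes to $\log(n_1/(n_1-k_1))$. Since $K$ is convex with $K(0)=0$, we have $K(\mu_2)/\mu_2\le K(\mu_1)/\mu_1$ for $\mu_2\le\mu_1$.
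\end{IEEEproof}

Hence, when links are no faster than workers, \eqref{eq:V} holds without its $o(1)$ term for every system size.

\subsection{Latency for Large Groups}
We now turn to the large-group regime. Put
\[
\rho:=\frac{k_1}{n_1},\qquad s_0:=\frac1{\mu_1}\log\frac{1+\delta_1}{\delta_1},\qquad
\eps:=\frac1{\mu_1\sqrt{\delta_1n_1}}=\Theta(k_1^{-1/2}),
\]
so that $\cV=s_0+h/\mu_2$. The Euler--Maclaurin formula and the series of the logarithm give
\begin{equation}\label{eq:mom}
\bar s=s_0-\tfrac12\mu_1\eps^2+O(\eps^4),\qquad
\sigma^2=\eps^2+O(\eps^4),\qquad
\tau=\bar s+\tfrac12\mu_2\eps^2+O(\eps^4).
\end{equation}
Since $\lambda\sigma\to\infty$, \eqref{eq:K} also gives, for large $k_1$,
\begin{equation}\label{eq:Kb}
K(\mu_2+1/\sigma)-(\mu_2+1/\sigma)\bar s\le C.
\end{equation}
For $t>0$, write $p=1-e^{-\mu_1t}$ and
\[
D(t):=\rho\log\frac\rho p+(1-\rho)\log\frac{1-\rho}{1-p}.
\]
This function decreases from $\infty$ to $0$ on $(0,s_0]$ and then increases to $\infty$. By Stirling's formula, the density of $S$ is
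\begin{equation}\label{eq:dens}
\mu_1k_1\binom{n_1}{k_1}p^{k_1-1}(1-p)^{n_1-k_1+1}
=\big(1+O(\eps^2)\big)\,\frac{1-p}{\delta_1p}\,\frac{e^{-n_1D(t)}}{\sqrt{2\pi}\,\eps},
\end{equation}
where the factor $1+O(\eps^2)$ does not depend on $t$.

\begin{theorem}\label{thm:gap}
In the large-group regime the following hold.

(a) If $n_2$ and $k_2$ are fixed, then
\[
\cU-\E[T]=(1+o(1))\binom{n_2}{k_2}\mu_2^{k_2}\,\eps^{k_2+1}\int_{-\infty}^\infty(1-\Phi(z))\,\psi(z)^{k_2}\,dz.
\]

(b) Fix $r\in(0,1/2]$. For all sufficiently large $k_1$ and all outer codes with $r\le k_2/n_2\le1-r$,
\[
e^{-CI}\le\cU-\E[T]\le e^{-cI},\qquad I:=k_2\log(1+k_1/k_2).
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:gap}.
\end{IEEEproof}

The remainder in Theorem \ref{thm:lower} has the right order in case (a), with $b=1/\sigma$, and the right order of exponent in case (b). Combining (a) with \eqref{eq:mom}, a fixed outer code with $k_2\ge2$ has
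\[
\E[T]=\cV+\frac{\mu_2-\mu_1}{2\mu_1^2\delta_1n_1}+O(k_1^{-3/2}).
\]
So the condition $\mu_2\le\mu_1$ for dropping the $o(1)$ term from \eqref{eq:V} cannot be relaxed.

When the outer rate is very small, the master can use groups that finish unusually early, and $\cU$ loses accuracy. The next theorem covers this case together with all others. Let $q:\mathbb{R}\to(0,\infty)$ be the inverse of $t\mapsto\operatorname{sgn}(t-s_0)\sqrt{2n_1D(t)}$, and let $G(x):=\psi^{-1}(x)-x$ for $x>0$.

\begin{theorem}\label{thm:uniform}
In the large-group regime there is a constant $C=C(\mu_1,\mu_2,\delta_1)$ such that, for all sufficiently large $k_1$ and all $1\le k_2\le n_2$,
\[
\bigg|\E[T]-\frac h{\mu_2}-\E\Big[q\Big(G\Big(\frac Y{\mu_2\eps}\Big)\Big)\Big]\bigg|\le\frac C{k_1}.
\]
Under the coupling of Lemma \ref{lem:split}, even $|T-Y/\mu_2-q(G(Y/(\mu_2\eps)))|\le C/k_1$ holds almost surely.
\end{theorem}
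\begin{IEEEproof}
The proof is in Appendix \ref{app:uniform}.
\end{IEEEproof}

The formula has two transitions, one where the outer rate is of order $k_1^{-1/2}$ and one where it is exponentially small in $k_1$.

\begin{corollary}\label{cor:phase}
In the large-group regime, let $(n_2,k_2)$ depend on $k_1$ in any way.

(a) $\cV-\E[T]=o(k_1^{-1/2})$ if and only if $\sqrt{k_1}\,k_2/n_2\to\infty$.

(b) If $\sqrt{k_1}\,k_2/n_2\to0$ and $\log(n_2/k_2)=o(k_1)$, then $\cV-\E[T]=(1+o(1))\,\eps\sqrt{2\log(\eps n_2/k_2)}$.

(c) If $\log(n_2/k_2)/n_1\to\beta\in[0,\infty]$, then $\E[T]-h/\mu_2$ tends to the root of $D(t)=\beta$ in $[0,s_0]$, where $D(0):=\infty$. Consequently, $\cV-\E[T]\to0$ if and only if $\log(n_2/k_2)=o(k_1)$.
\end{corollary}
\begin{IEEEproof}
The proof is in Appendix \ref{app:phase}.
\end{IEEEproof}

\subsection{Evaluation of Bounds}
Let $T_{(m)}$ be the $m^{\mathrm{th}}$ smallest of all $n_1n_2$ worker times. The lower bound of \cite[Theorem 1]{Park18} is
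\[
\cL=\E\Big[\kmin\big(T_i^{(c)}+T_{(ik_1)}\big)\Big].
\]
It is close to $\E[T]$ in the experiments of \cite{Park18}, where the link delays dominate. Its error nevertheless does not vanish.

\begin{lemma}\label{lem:old}
In the large-group regime with a fixed outer code and $n_2\ge2$, the difference $\E[T]-\cL$ has a positive limit.
\end{lemma}
\begin{IEEEproof}
The variance of $T_{(ik_1)}$ tends to zero, and its mean tends to $t_i:=-\mu_1^{-1}\log(1-i\rho/n_2)$. Order statistics are $1$-Lipschitz in the maximum norm, so $\cL$ tends to the mean of the $k_2^{\mathrm{th}}$ smallest of the $T_i^{(c)}+t_i$. By Theorem \ref{thm:gap} and \eqref{eq:mom}, $\E[T]$ tends to the same expression with every $t_i$ replaced by $s_0$. Now $t_{n_2}=s_0$, while $t_i<s_0$ for $i<n_2$. The replacement therefore never decreases the order statistic. It strictly increases it when the $k_2^{\mathrm{th}}$ smallest link delay has an index other than $n_2$, which has probability $1-1/n_2$.
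\end{IEEEproof}

Table \ref{tab} evaluates the bounds at three parameter sets taken from the experiments of \cite{Park18}. With ten workers per group, Theorems \ref{thm:lower} and \ref{thm:upper} already locate $\E[T]$ within $10^{-5}$. We do not claim that Theorem \ref{thm:lower} exceeds $\cL$ for every choice of parameters. For instance, $\cL$ is exact when $n_2=1$.

\begin{table}[h]
\caption{Values of the bounds for $(\mu_1,\mu_2)=(10,1)$}\label{tab}
\centering
\begin{tabular}{cccccc}
\hline\hline
$(n_1,k_1)\times(n_2,k_2)$ & Upper bound of \cite[Lemma 2]{Park18} & $\cV$ & $\cU$ & $b$ & $R_1+R_2(b)$\\
\hline
$(10,5)\times(10,5)$ & $1.164$ & $0.714950$ & $0.710633$ & $39$ & $<10^{-5}$\\
$(600,300)\times(10,5)$ & $1.573$ & $0.714950$ & $0.714875$ & $499$ & $<10^{-10}$\\
$(800,400)\times(40,20)$ & $1.776$ & $0.750118$ & $0.750062$ & $999$ & $<10^{-29}$\\
\hline\hline
\end{tabular}
\end{table}

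\section{General Hierarchies}
\subsection{Heterogeneous Groups}
Let group $i$ have its own $(n_1^{(i)},k_1^{(i)})$ code, worker rate $\mu_1^{(i)}$ and link rate $\mu_2^{(i)}$. Define $\bar s_i$, $\sigma_i$, $\lambda_i$ and $\tau_i$ from these parameters, and keep the definition \eqref{eq:T} of $T$. The role of $\cU$ is taken by the mean of
\[
T^\circ:=\kmin\big(\tau_i+T_i^{(c)}\big).
\]
This mean is elementary, because between consecutive $\tau_i$ the function $\Pr[T^\circ>t]$ is a finite sum of exponentials. Let $\pi_i$ be the probability that exactly $k_2-1$ indices $j\ne i$ satisfy $\tau_j+T_j^{(c)}\le\tau_i$.

\begin{theorem}\label{thm:het}
If $\mu_2^{(i)}<\lambda_i$ for every $i$, then
\[
\E[T^\circ]-\sum_{i}(\tau_i-\bar s_i)\le\E[T]\le\E[T^\circ].
\]
If the outer code, all delay rates and all ratios $k_1^{(i)}/n_1^{(i)}<1$ are fixed, and $k_{\min}:=\min_ik_1^{(i)}\to\infty$, then
\[
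\E[T]=\E[T^\circ]-\sum_i\pi_i(\tau_i-\bar s_i)+O(k_{\min}^{-3/2}).
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:het}.
\end{IEEEproof}

The exponent $3/2$ is best possible. Indeed, for equal groups and $k_2=2$ every $\pi_i$ is zero, and Theorem \ref{thm:gap}(a) applies.

\subsection{More Than Two Levels}
Consider a tree with $M$ levels, where level $m$ uses an $(n_m,k_m)$ MDS code and has independent exponential delays of rate $\mu_m$. Put $T^{[0]}=0$. Let $T^{[m]}$ be the $k_m^{\mathrm{th}}$ smallest of $n_m$ independent variables, each a copy of $T^{[m-1]}$ plus a delay of level $m$. For $m\ge2$, let $\tau^{[m]}$ and $\Delta^{[m]}$ be the values of $\tau$ and $\Delta$ for the two-level system with the parameters of levels $m-1$ and $m$. Theorem \ref{thm:lower} bounds each $\Delta^{[m]}$ explicitly.

\begin{theorem}\label{thm:deep}
If $\mu_m<(n_{m-1}-k_{m-1}+1)\mu_{m-1}$ for $2\le m\le M$, then
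\[
0\le\sum_{m=2}^M\tau^{[m]}+\frac{H_{n_M}-H_{n_M-k_M}}{\mu_M}-\E[T^{[M]}]\le\sum_{m=2}^M\Delta^{[m]}\prod_{j=m+1}^Mn_j.
\]
\end{theorem}
\begin{IEEEproof}
Let $Y_m$ be the analogue of $Y$ for $(n_m,k_m)$, and let $B_m:=\sum_{j=2}^m\tau^{[j]}+Y_m/\mu_m$. We construct by induction a coupling with $T^{[m]}\le B_m$, and we write $e_m:=\E[B_m-T^{[m]}]$. For $m=1$ the two variables have the same law, so $e_1=0$.

For $m\ge2$, replace each of the $n_m$ copies of $T^{[m-1]}$ by its coupled copy of $B_{m-1}$. The order statistic does not decrease, and it grows by at most the sum of the increments, whose mean is $n_me_{m-1}$. The result is $\sum_{j=2}^{m-1}\tau^{[j]}$ plus the computation time of a two-level system. By Lemma \ref{lem:split}, that time is at most $\tau^{[m]}+Y_m/\mu_m$, and the difference has mean $\Delta^{[m]}$. Hence $0\le e_m\le n_me_{m-1}+\Delta^{[m]}$, and iterating gives the claim.
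\end{IEEEproof}

\appendices
\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}
In Appendices \ref{app:gap}--\ref{app:phase} we abbreviate $n=n_2$, $k=k_2$ and $\mu=\mu_2$, and we assume that $k_1$ is large.

\emph{Part (a).} Substituting $t=\bar s+\sigma z$ in \eqref{eq:Delta} gives
\begin{equation}\label{eq:scaled}
\frac\Delta{\sigma(\mu\sigma)^k}=\int_{-\infty}^\infty\theta'(t)\,\frac{\Pr[T\le t]}{(\mu\sigma)^k}\,dz.
\end{equation}
By Lyapunov's theorem, $\xi:=(S-\bar s)/\sigma$ converges in law to $Z$. It is uniformly integrable because $\E[\xi^2]=1$. For fixed $z$, it follows that
\[
\frac{F(t)}{\mu\sigma}=\frac{\E[1-e^{-\mu\sigma(z-\xi)_+}]}{\mu\sigma}=\E[(z-\xi)_+]+O\big(\sigma(1+z^2)\big)\to\psi(z).
\]
In particular $F(t)\to0$. Hence $\theta'(t)\to1-\Phi(z)$ by \eqref{eq:der}, and $\Pr[T\le t]=(1+o(1))\binom nkF(t)^k$. The integrand in \eqref{eq:scaled} thus tends to $\binom nk(1-\Phi(z))\psi(z)^k$.

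For $z\le0$, the integrand is at most $\binom nke^{kz}$ by \eqref{eq:left}. For $z>0$, we have $F(t)\le\mu\sigma(z+1)$. Also, Markov's inequality, the bound $\theta(t)\ge\bar s-\sigma/2$ and \eqref{eq:Kb} give
\[
\theta'(t)=e^{\mu t-\mu\theta(t)}\Pr[S>t]\le e^{K(\mu+1/\sigma)-t/\sigma-\mu\theta(t)}\le Ce^{-z}.
\]
Dominated convergence and $\sigma/\eps\to1$ prove (a).

\emph{Part (b), upper estimate.} Let $\kappa:=\min\{k,k_1\}$. Concavity of the logarithm gives
\[
I\ge\kappa\log2,\qquad\log(1+k_1)\le I\le k\log(1+k_1).
\]
Since $\binom nk\le(e/r)^k$, we have $R_1\le\sigma(e\mu\sigma/r)^k\le\sigma(1+k_1)^{-k/4}\le\sigma e^{-I/4}$.

Take $b=\eta\sqrt\kappa/\sigma$ with a small constant $\eta>0$. Then $b\le C\eta k_1$, so $\mu+b\le\lambda/2$. Using \eqref{eq:K} and $\mu\sigma\le1$,
\[
K(\mu+b)-(\mu+b)(\bar s-\sigma/2)\le(b\sigma+1)^2+\tfrac12(b\sigma+1)\le3\eta^2\kappa+3.
\]
Put $x:=\sqrt{\kappa k_1}/k$. Because $n\le k/r$, we have $b/(n\mu)\ge c_0\eta x$ for a constant $c_0>0$ that does not depend on $\eta$. Moreover $k\log(1+x)\ge I/2$. For $k\le k_1$ this follows from $(1+x)^2\ge1+k_1/k$, and for $k>k_1$ it follows from $x=k_1/k$. If $c_0\eta\le1$, the product in $R_2(b)$ is therefore at most
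\[
(1+c_0\eta x)^{-k}\le(1+x)^{-c_0\eta k}\le e^{-c_0\eta I/2}.
\]
Altogether,
\[
R_2(b)\le\frac{e^2\sigma}\eta\exp\Big\{\Big(\frac{3\eta^2}{\log2}-\frac{c_0\eta}2\Big)I\Big\}.
\]
Fix $\eta$ so small that the coefficient of $I$ is negative. Since $\sigma\to0$, Theorem \ref{thm:lower} gives $\Delta\le e^{-cI}$.

\emph{Part (b), lower estimate.} The assumption on $k/n$ implies $r\le h\le\log(1/r)$. Put $\alpha:=\sqrt{\kappa/k_1}\le1$ and $w:=2\alpha h/\mu$. Restrict the integral in \eqref{eq:Delta} to $[\tau+w,\tau+2w]$. By \eqref{eq:der} and $T\le\tau+Y/\mu$,
\[
\Delta\ge w\,\Pr[S>\tau+2w]\,\Pr[Y\le2\alpha h].
\]
Scaling all $k$ coordinates by $\alpha$ in the joint density of the exponential summands of $Y$ gives
\[
\Pr[Y\le2\alpha h]\ge\alpha^k\Pr[Y\le2h]\ge\alpha^k/2.
\]
The interval $[\tau+2w,\tau+2w+\eps]$ lies in a fixed compact subset of $(0,\infty)$. On it $|t-s_0|\le C\eps\sqrt\kappa$, so $n_1D(t)\le Cn_1(t-s_0)^2\le C\kappa$. Integrating \eqref{eq:dens} over this interval gives $\Pr[S>\tau+2w]\ge ce^{-C\kappa}$. Hence $\Delta\ge c\,\alpha^{k+1}e^{-C\kappa}$. Finally $\alpha\ge\alpha^k\ge e^{-I/2}$ and $1\le\kappa\le I/\log2$, so $\Delta\ge e^{-CI}$.

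\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}
For $t>0$ let
\[
x_t:=\frac{t-\theta(t)}\eps=\frac{-\log(1-F(t))}{\mu\eps}>0.
\]
By \eqref{eq:split}, $x_T=Y/(\mu\eps)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sup_{t>0}\big|\theta(t)-q(G(x_t))\big|=O(\eps^2),
\end{equation}
a statement in which the outer code does not appear.

\emph{Step 1: the functions involved.} From $\psi(z)-\psi(-z)=z$ and $\psi'=\Phi$,
\begin{equation}\label{eq:G}
G(\psi(z))=z-\psi(z)=-\psi(-z),\qquad G'(\psi(z))=\frac{1-\Phi(z)}{\Phi(z)}.
\end{equation}
So $G$ is negative and increasing, and it is bounded and Lipschitz on $[x,\infty)$ for each $x>0$. As $z\to-\infty$, we have $\Phi(z)\sim\phi(z)/|z|$ and $\psi(z)\sim\phi(z)/z^2$. Hence
\begin{equation}\label{eq:logpsi}
(\log\psi)'(z)\ge c(1+|z|)\qquad(z\le1).
\end{equation}

The function $Q(u):=q(u/\eps)$ is the inverse of $t\mapsto\operatorname{sgn}(t-s_0)\sqrt{2D(t)/(\delta_1\mu_1^2)}$, so it does not depend on $k_1$. We have $D'(t)=\mu_1(p-\rho)/p$ and $D''(s_0)=\delta_1\mu_1^2$. Thus $Q$ is smooth, with $Q'>0$, $Q(0)=s_0$ and $Q'(0)=1$. With $p=1-e^{-\mu_1Q(u)}$, define $g(u):=Q'(u)(1-p)/(\delta_1p)$. Then $g$ is smooth and positive, $g(0)=1$, and for $u\ne0$
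\[
Q'(u)=\frac{\delta_1\mu_1up}{p-\rho},\qquad g(u)=\frac{\mu_1u(1-p)}{p-\rho}.
\]
As $u\to-\infty$, each of $\log(1/p)/u^2$, $Q'(u)/(|u|p)$ and $g(u)/|u|$ has a finite positive limit. Writing $\ell(u):=|u|+u^2$, we conclude that for all $u\le1$
\begin{equation}\label{eq:Q}
Q'(u)\le\frac C{1+|u|},\qquad|Q'(u)-1|\le C|u|,\qquad|\log Q'(u)|+|\log g(u)|\le C\ell(u).
\end{equation}
By \eqref{eq:dens}, the variable $q^{-1}(S)$ has density $(1+O(\eps^2))\,g(\eps z)\phi(z)$.

\emph{Step 2: the range $t\ge s_0$.} We use the mean central limit theorem \cite{Goldstein10}: if $\xi_j$ are independent and centered, with variances summing to one, then the $L^1$ distance between the distribution function of $\sum_j\xi_j$ and $\Phi$ is at most $\sum_j\E|\xi_j|^3$. For the summands of $(S-\bar s)/\sigma$ this bound is $O(\eps)$. The map $s\mapsto\min\{s,t\}$ is $1$-Lipschitz. With $z:=(t-s_0)/\eps\ge0$, \eqref{eq:mom} thus gives, uniformly in $t$,
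\[
\E[\min\{S,t\}]=\E[\min\{s_0+\eps Z,t\}]+O(\eps^2)=s_0+\eps(z-\psi(z))+O(\eps^2).
\]
By \eqref{eq:der}, the difference $\theta(t)-\E[\min\{S,t\}]$ is nondecreasing in $t$. It therefore lies between $0$ and $\tau-\bar s=O(\eps^2)$. Hence
\[
\theta(t)=s_0+\eps G(\psi(z))+O(\eps^2),\qquad x_t=\psi(z)+O(\eps).
\]
Both $\psi(z)$ and $x_t$ lie in $[\psi(0)/2,\infty)$. So $G(x_t)$ is bounded and equals $G(\psi(z))+O(\eps)$. Since $q(y)=s_0+\eps y+O(\eps^2)$ for bounded $y$, the estimate \eqref{eq:goal} holds in this range.

\emph{Step 3: a relative estimate for $t<s_0$.} Now write $t=q(z)=Q(u)$, with $z<0$ and $u=\eps z$. With $v:=u-\eps y$,
\[
F(t)=\big(1+O(\eps^2)\big)\int_0^\infty\big(1-e^{-\mu[Q(u)-Q(v)]}\big)\,g(v)\,\phi(z-y)\,dy.
\]
By \eqref{eq:Q} and the mean value theorem, $Q(u)-Q(v)$ equals $\eps y\,e^{O(\ell(v))}$ and is at most $C|v|$. We also have $ae^{-a}\le1-e^{-a}\le a$ for $a\ge0$, and $\ell(v)\le2\ell(u)+2\ell(\eps y)$. The integrand is therefore
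\[
\mu\eps\,y\,\phi(z-y)\,e^{O(\ell(u)+\ell(\eps y))}.
\]
The function $y\phi(z-y)/\psi(z)$ is a probability density on $(0,\infty)$, proportional to $ye^{-y^2/2}e^{zy}$. Because $e^{zy}$ is decreasing, this law is stochastically smaller than the law with density $ye^{-y^2/2}$. Under it, $e^{\pm C\ell(\eps y)}$ thus has mean $1+O(\eps)$, uniformly in $z<0$. Consequently $F(t)=\mu\eps\psi(z)e^{O(\eps+\ell(u))}$.

By \eqref{eq:left}, $F(t)\le F(s_0)=O(\eps)$, so $\mu\eps x_t=F(t)(1+O(\eps))$. We arrive at
\begin{equation}\label{eq:rel}
|\log x_t-\log\psi(z)|\le C(\eps+\ell(u))\le C\eps(1+|z|)(1+|u|).
\end{equation}

\emph{Step 4: inversion.} Let $z^*:=\psi^{-1}(x_t)$ and $d:=C_1\eps(1+|u|)$, where $C_1$ is a large constant. For small $\eps$ we have $d\le(1+|z|)/2$. Every point $\zeta$ of $[z-d,z+d]$ then satisfies $\zeta\le1/2$ and $1+|\zeta|\ge(1+|z|)/2$. By \eqref{eq:logpsi}, $\log\psi$ changes by at least $cd(1+|z|)/2$ over each half of this interval. If $C_1$ is large enough, \eqref{eq:rel} forces $|z^*-z|\le d$, and in particular $z^*\le1/2$.

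By definition,
\[
\theta(t)=Q(u)-\eps\psi(z^*),\qquad q(G(x_t))=Q\big(\eps z^*-\eps\psi(z^*)\big).
\]
Since $|\eps z^*-u|\le\eps d\le(1+|u|)/2$, the first bound in \eqref{eq:Q} gives
\[
|Q(\eps z^*)-Q(u)|\le\frac{C\eps d}{1+|u|}=O(\eps^2).
\]
The second bound in \eqref{eq:Q} gives
\[
\big|Q\big(\eps z^*-\eps\psi(z^*)\big)-Q(\eps z^*)+\eps\psi(z^*)\big|\le C\eps^2\psi(z^*)\big(|z^*|+\psi(z^*)\big)=O(\eps^2),
\]
because $\psi(\zeta)(|\zeta|+\psi(\zeta))$ is bounded for $\zeta\le1/2$. Adding the two estimates proves \eqref{eq:goal} for $t<s_0$.

\section{Proof of Corollary \ref{cor:phase}}\label{app:phase}
We have $h\ge k/n$ always, and $h\le2k/n$ if $k\le n/2$. The variable $Y/h$ is a convex combination of exponential variables of rate one. By Jensen's inequality, $\E[(Y/h)^{-1/2}]\le\sqrt\pi$. Together with $\E[Y/h]=1$, this gives $\E|\log(Y/h)|\le C$. From \eqref{eq:G} and the tail estimates that follow it,
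\begin{equation}\label{eq:G2}
xG'(x)\le C,\qquad|G(x)|\le Cx^{-1/2},\qquad G(x)\sim-\sqrt{2\log(1/x)}\quad(x\to0).
\end{equation}

For (a), note that $\sqrt{k_1}\,k/n\to\infty$ is equivalent to $h/\eps\to\infty$. By Theorem \ref{thm:uniform},
\[
\cV-\E[T]=\E\big[s_0-q(G(Y/(\mu\eps)))\big]+O(\eps^2).
\]
The quantity inside the expectation is positive and decreasing in $Y$. By \eqref{eq:Q} and \eqref{eq:G2}, its mean is at most $C\eps\sqrt{\eps/h}$, which is $o(\eps)$ if $h/\eps\to\infty$. Conversely, suppose that $h\le A\eps$ along a subsequence, for some constant $A$. Since $\Pr[Y\le2h]\ge1/2$, the mean is then at least $\frac12\big(s_0-q(G(2A/\mu))\big)$, which is of order $\eps$.

For (b) and (c), the bounds \eqref{eq:Q} and \eqref{eq:G2} show that $q(G(x))$ is $C\eps$-Lipschitz as a function of $\log x$. Theorem \ref{thm:uniform} and $\E|\log(Y/h)|\le C$ thus give
\begin{equation}\label{eq:plug}
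\E[T]-\frac h\mu=Q\Big(\eps G\Big(\frac h{\mu\eps}\Big)\Big)+O(\eps).
\end{equation}
In case (b), $G(h/(\mu\eps))\sim-\sqrt{2\log(\eps n/k)}$. This tends to $-\infty$, while its product with $\eps$ tends to zero. Since $Q(0)=s_0$ and $Q'(0)=1$, the claim follows.

In case (c), \eqref{eq:G2} and $\eps^2n_1=1/(\delta_1\mu_1^2)$ show that the argument of $Q$ in \eqref{eq:plug} tends to $-\sqrt{2\beta/(\delta_1\mu_1^2)}$. The value of $Q$ there is the stated root, with $Q(-\infty)=0$. The root equals $s_0$ only for $\beta=0$, so the last assertion follows by passing to subsequences.

\section{Proof of Theorem \ref{thm:het}}\label{app:het}
Let $F_i$ and $F_i^\circ$ be the distribution functions of $S_i+T_i^{(c)}$ and $\tau_i+T_i^{(c)}$, and put $\gamma_i:=F_i-F_i^\circ$. Lemma \ref{lem:split} gives $\gamma_i\ge0$. Comparing means gives $\int\gamma_i(t)\,dt=\tau_i-\bar s_i$.

The probability that at least $k_2$ of $n_2$ independent events occur is affine in the probability of each event. Its slope in the $i^{\mathrm{th}}$ coordinate is the probability that exactly $k_2-1$ of the other events occur. This slope lies in $[0,1]$ and is $1$-Lipschitz in each of the other coordinates. Replacing $F_i^\circ(t)$ by $F_i(t)$ for one index at a time, we obtain
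\begin{equation}\label{eq:tel}
\E[T^\circ]-\E[T]=\int\big(\Pr[T\le t]-\Pr[T^\circ\le t]\big)\,dt=\sum_i\int\gamma_i(t)P_i(t)\,dt,
\end{equation}
where $P_i(t)$ is the slope evaluated at $F_j(t)$ for $j<i$ and at $F_j^\circ(t)$ for $j>i$. Since $0\le P_i\le1$, the first claim follows.

For the second claim, apply \eqref{eq:left} when $t\le\tau_i$, noting that $\tau_i-\bar s_i=O(\sigma_i^2)$. When $t>\tau_i$, the value $\gamma_i(t)$ is $e^{-\mu_2^{(i)}t}$ times the left side of \eqref{eq:right} for group $i$. There we take $b=1/\sigma_i$ and use \eqref{eq:Kb}. In both cases
\[
\gamma_i(t)\le C\sigma_ie^{-|t-\tau_i|/\sigma_i}.
\]
The number $\pi_i$ is the same slope evaluated at the points $F_j^\circ(\tau_i)$, and $F_j^\circ$ is $\mu_2^{(j)}$-Lipschitz. Hence
\[
|P_i(t)-\pi_i|\le\sum_{j\ne i}\big(\gamma_j(t)+\mu_2^{(j)}|t-\tau_i|\big)\le C\big(\max_j\sigma_j+|t-\tau_i|\big).
\]
Replacing $P_i(t)$ by $\pi_i$ in \eqref{eq:tel} thus changes the sum by $O(\max_j\sigma_j^3)=O(k_{\min}^{-3/2})$, as required.

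\begin{thebibliography}{99}
\bibitem{Lee18} K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, and K. Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.
\bibitem{Park18} H. Park, K. Lee, J. Sohn, C. Suh, and J. Moon, ``Hierarchical coding for distributed computing,'' arXiv:1801.04686, 2018.
\bibitem{Han19} D.-J. Han, J. Sohn, and J. Moon, ``Coded distributed computing over packet erasure channels,'' arXiv:1901.03610, 2019.
\bibitem{Kim19} M. Kim, J. Sohn, and J. Moon, ``Coded matrix multiplication on a group-based model,'' arXiv:1901.05162, 2019.
\bibitem{Arslan19} S. S. Arslan, ``Array BP-XOR codes for hierarchically distributed matrix multiplication,'' arXiv:1904.11563, 2019.
\bibitem{vanZwet64} W. R. van Zwet, \emph{Convex Transformations of Random Variables}. Amsterdam: Mathematisch Centrum, 1964.
\bibitem{Arab24} I. Arab, T. Lando, and P. E. Oliveira, ``Inequalities and bounds for expected order statistics from transform-ordered families,'' arXiv:2403.03802, 2024.
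\bibitem{Breiman65} L. Breiman, ``On some limit theorems similar to the arc-sin law,'' \emph{Theory Probab. Appl.}, vol. 10, 1965.
\bibitem{Temme75} N. M. Temme, ``Uniform asymptotic expansions of the incomplete gamma functions and the incomplete beta function,'' \emph{Math. Comp.}, vol. 29, 1975.
\bibitem{Zubkov13} A. M. Zubkov and A. A. Serov, ``A complete proof of universal inequalities for the distribution function of the binomial law,'' \emph{Theory Probab. Appl.}, vol. 57, 2013.
\bibitem{David03} H. A. David and H. N. Nagaraja, \emph{Order Statistics}, 3rd ed. Wiley, 2003.
\bibitem{Goldstein10} L. Goldstein, ``Bounds on the constant in the mean central limit theorem,'' \emph{Ann. Probab.}, vol. 38, 2010.
\end{thebibliography}
\end{document}
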